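# Minimum Cost Integral Network Coding Below Full Link Utilization

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study minimum cost multicast with network coding at rate $h$ to $k$ terminals, on directed graphs with linear costs and integral link rates. The greedy algorithm of Cui and Ho has ratio $k$, which is nearly optimal when links may be saturated. We determine how the factor falls when they are not. Let $Z$ be the cost of the best fractional solution that uses at most a fraction $\rho$ of every link. A deterministic algorithm finds an integral subgraph of cost $O(\rho k+\sqrt k)Z$. A randomized algorithm has expected cost at most $((\varphi(\rho)+\epsilon)k+\epsilon^{-O(1)})Z$, where $\varphi(\rho)=1+\frac{1-\rho}{\rho}\ln(1-\rho)$. Both deliver the full rate within the capacities, in time polynomial in the network size, $h$ and $1/\epsilon$. As bounds relative to $Z$, the first is tight up to a constant factor and the second has the optimal coefficient of $k$.**

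## I. Introduction

With network coding, a subgraph supports a multicast of rate $h$ exactly when it supports a flow of value $h$ to each terminal separately [1]. The cheapest such subgraph is therefore given by a linear program (LP) [2]. The LP solution is in general fractional. Realizing it requires a longer time unit, and hence more delay and coding work. Cui and Ho [3] considered integral link rates instead. For $k$ terminals they gave a greedy algorithm with approximation ratio $k$ and an LP rounding algorithm with ratio $2k$.

The integral problem has since been studied as the $h$-connected directed Steiner tree problem. For fixed $\epsilon>0$, ratio $O(k^\epsilon)$ is achievable for $h=1$ [4], and for $h=2$ with an extra factor logarithmic in the network size [5]. There are also algorithms for networks of bounded depth [6], and for acyclic networks with constant $k$ and $h$ [7]. For unrestricted rates on general directed graphs, we know of no published guarantee better than $k$. Liao *et al.* [8] showed that the problem is hard to approximate within $\Omega(k/\log k)$ unless NP=ZPP. Their instances, however, force every link entering a terminal to be saturated.

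In this paper, we ask what happens below saturation. We compare an integral subgraph with the cost $Z$ of the best fractional solution that uses at most a fraction $\rho$ of each link. The greedy algorithm of [3] does not benefit from small $\rho$, since the bad example given there keeps its factor $k$ with arbitrarily large capacities. We show that the right factor is $\Theta(\rho k+\sqrt k)$. For fixed $\rho$ and growing $k$, it is $(\varphi(\rho)+o(1))k$, where

$$\varphi(\rho)=1+\frac{1-\rho}{\rho}\ln(1-\rho)=\sum_{j\ge1}\frac{\rho^j}{j(j+1)}.\tag{1}$$

At utilization $0.9$, $0.5$ and $0.1$, the coefficient is about $0.744$, $0.307$ and $0.052$. Our algorithms attain these factors for every rate on every directed graph, with no dependence on the size of the network.

Since $\varphi(1)=1$, we obtain no improvement at full utilization, in agreement with [8]. For $h\le2$, the algorithms of [4], [5] have a better dependence on $k$ relative to the integral optimum. Our lower bounds are relative to $Z$ and are not computational hardness results.

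Several ingredients come from earlier work. Choosing a node that is close to many terminals is familiar from directed Steiner tree algorithms [4]. Buying a random backbone and then attaching the demands follows the sample-and-augment method [10]. We use a piecewise linear form of proportional fairness [11], and we analyze the sample by sample compression [12] and matroid sampling [13]. The $\Omega(\sqrt k)$ lower bound is due to Zosin and Khuller [9].

## II. Model, Background and Motivation

### A. Integral Network Coding

The network is a directed graph $\mathcal G=(\mathcal N,\mathcal A)$. Arc $e$ has an integer capacity $c_e\ge 0$ and a rational cost $a_e\ge0$ per unit rate, and we write $a(\mathbf z)=\sum_e a_ez_e$. There is a source $s$, a set $\mathcal T$ of $k$ terminals, and an integer rate $h\ge1$. The problem is

$$\begin{aligned}\text{minimize}\quad&a(\mathbf z)\\ \text{subject to}\quad&\mathbf x^{(t)}\text{ is an }s\text{–}t\text{ flow of value }h,&&t\in\mathcal T,\\ &0\le\mathbf x^{(t)}\le\mathbf z\le\mathbf c,&&t\in\mathcal T,\\ &\mathbf z\text{ is integral}.\end{aligned}\tag{2}$$

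Its optimal value is denoted $C_{opt}$. To *buy* several flows means to take their componentwise maximum.

For a function $\pi$ on the nodes and an arc $e=(u,v)$, let $\Delta\pi(e)=\pi(v)-\pi(u)$. We omit $e$ when it is clear, and write $x^+=\max\{x,0\}$. We use the integrality, duality and successive shortest path theorems for minimum cost flows [14].

### B. Link Utilization

For $0<\rho\le1$, drop integrality from (2) and replace $\mathbf z\le\mathbf c$ by $\mathbf z\le\rho\mathbf c$. We assume that this LP is feasible. Throughout, $Z$ is its optimal value and $(\mathbf z,\mathbf x^{(t)})$ is an optimal solution, with acyclic flows and $\mathbf z=\max_t\mathbf x^{(t)}$.

A bound in terms of $Z$ can be used in three ways.

- If an optimal solution of the ordinary relaxation of (2) has utilization at most $\rho$, then $Z\le C_{opt}$. The bound is then an ordinary approximation ratio.
- Multiply the capacities of any feasible instance by an integer $g$. In the enlarged network we may take $\rho=1/g$, and $Z$ is at most the optimum of the original instance.
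- If the network supports a rate $h_0\ge h$ at cost $C$, we may take $\rho=h/h_0$, and $Z\le\rho C$.

A minimum cost integral flow of value $h$ to one terminal costs at most $Z$. Serving the terminals separately therefore costs at most $kZ$. In particular, we may assume $Z>0$.

## III. Approximation Algorithms

### A. Greedy Algorithm

The algorithm builds a shared flow from $s$ to a multiset of relay nodes. Each terminal collects flow from some of these relays.

For a multiset $W$ of nodes, let $F(W)$ be the minimum cost of a flow within the capacities that carries one unit from $s$ to each element of $W$. Let $F_t(W)$ be the minimum cost of carrying one unit from each element of $W$ to $t$. An infeasible problem has cost $\infty$. Both functions are monotone, by flow decomposition.

*Lemma 1:* Let $\theta>0$ and $0\le\mathbf x\le\mathbf c$.

(i) Suppose $F_t(W)<\infty$. Put $d(v)=F_t(W+v)-F_t(W)$ and $\pi=\min\{d,\theta\}$. Then
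$$\sum_e x_e(-\Delta\pi)^+\le\theta|W|+\sum_{e=(u,v):\,d(v)<\theta}a_ex_e .$$

(ii) Suppose $F(W)<\infty$. Put $d(v)=F(W+v)-F(W)$ and $\pi=\min\{d,\theta\}$. Then $\sum_e x_e(\Delta\pi)^+\le\theta|W|+a(\mathbf x)$.

*Proof:* For (i), let $\mathbf y$ be an optimal flow for $W$. Then $d(v)$ is the distance from $v$ to $t$ in its residual graph. Hence $\Delta\pi\le0$ whenever $y_e>0$. The arcs saturated by $\mathbf y$ contribute at most
$$\sum_e y_e(-\Delta\pi)=\sum_{v\in W}\pi(v)\le\theta|W|.$$
On an unsaturated arc $e=(u,v)$ we have $-\Delta\pi\le a_e$, and $-\Delta\pi\le0$ if $d(v)\ge\theta$. This proves (i). Reversing all arcs gives (ii). □

We first describe one *phase*, for $k$ terminals and $\rho\le1/8$. Set
$$\alpha=4Z/h,\qquad\theta=64\rho Z/h .$$
The phase maintains multisets $W$ and $W_t$, $t\in\mathcal T$, which are initially empty. Their marginal costs are
$$d(v)=F(W+v)-F(W),\qquad d_t(v)=F_t(W_t+v)-F_t(W_t).$$
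Terminal $t$ is *active* while $|W_t|<2h$. The following steps are repeated.

1. While some active terminal $t$ has $d_t(s)<\theta$, add $s$ to $W_t$.
2. If at most $k/2$ terminals are active, stop.
3. Among the nodes with $d(v)<\alpha$, choose one that satisfies $d_t(v)<\theta$ for the most active terminals. Add it to $W$ and to $W_t$ for these terminals.

At the end, buy an optimal integral flow for $F(W)$, and one for $F_t(W_t)$ for each inactive $t$.

*Lemma 2:* The phase executes Step 3 fewer than $h/(4\rho)$ times. If $k'\ge k/2$ terminals are inactive at the end, it supports rate $h$ to each of them, at total cost at most $(1/\rho+128\rho k')Z$.

*Proof:* Put $H=h/\rho\ge8h$. Suppose Step 3 is reached with $|W|<H/4$, and let $t$ be active. The flow $\mathbf x^{(t)}/\rho$ has value $H$, respects the capacities, and costs at most $Z/\rho$. Decompose it into paths.

Along a path that visits a node with $d\ge\alpha$, the function $\min\{d,\alpha\}$ rises by at least $\alpha$. By Lemma 1(ii), such paths have total value at most $|W|+Z/(\rho\alpha)\le H/2$. The other paths form a flow $\mathbf x'\le\mathbf z/\rho$ of value at least $H/2$.

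Let $S_t=\{v:d(v)<\alpha,\ d_t(v)<\theta\}$. After Step 1 we have $d_t(s)\ge\theta$, so $\min\{d_t,\theta\}$ falls from $\theta$ to $0$ along each path of $\mathbf x'$. Lemma 1(i) gives
$$\sum_{e=(u,v):\,v\in S_t}a_ez_e\ \ge\ \rho\,\theta\,(H/2-2h)\ \ge\ \rho\theta H/4=16\rho Z.$$
Choose an arc $e$ with probability $a_ez_e/Z$. Its head belongs to $S_t$ with probability at least $16\rho$, for each active $t$. More than $k/2$ terminals are active, so Step 3 increases $\sum_t|W_t|$ by more than $8\rho k$. This sum never exceeds $2hk$. By induction, $|W|<H/4$ throughout.

It follows that $F(W)\le\alpha H/4=Z/\rho$ and $F_t(W_t)\le2h\theta=128\rho Z$.

Finally, let $t$ be inactive, and let $S$ be a node set containing $s$ but not $t$. If at least $h$ elements of $W_t$ lie in $S$, the flow from $W_t$ to $t$ sends at least $h$ units out of $S$. Otherwise at least $h$ elements of $W_t$ lie outside $S$. They differ from $s$, so they form a submultiset of $W$, and the flow from $s$ to $W$ sends at least $h$ units out of $S$. Every $s$–$t$ cut of the bought subgraph therefore has capacity at least $h$. □

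The full algorithm repeats this phase on the unserved terminals. When $k_i$ of them remain, it uses $\rho_i=\max\{\rho,k_i^{-1/2}\}$ in place of $\rho$, with the same $Z$. Lemma 2 applies because $\mathbf z\le\rho_i\mathbf c$. If $\rho_i>1/8$, the remaining terminals are served separately.

*Theorem 1:* For every instance and every $\rho\in(0,1]$ for which the LP of Section II-B is feasible, the greedy algorithm finds a feasible solution of (2) of cost at most
$$(128\rho k+442\sqrt k)\,Z .$$
It is deterministic and runs in time polynomial in the input size and $h$.

*Proof:* A phase that serves $k_i'$ terminals costs at most $(128\rho k_i'+129\sqrt{k_i})Z$. The same bound covers separate service, which costs at most $Z<8\rho_iZ$ per terminal. We have $\sum_ik_i'=k$ and $k_{i+1}\le k_i/2$, so $\sum_i\sqrt{k_i}\le3.42\sqrt k$. This gives the cost bound. A phase makes $O(hk)$ insertions, and each marginal cost is found by a minimum cost flow computation. □

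### B. LP Rounding

The constants in Theorem 1 make it useful only for small $\rho$. We now obtain the optimal coefficient of $k$ for every $\rho$. The algorithm buys a random backbone whose cost bound does not depend on $k$. Each terminal then pays about $\varphi(\rho)Z$ at most.

Let $q\ge2$ be an integer, $\delta=1/q$ and $H=h/\rho$. Assume for now that
$$qH\text{ is an integer},\qquad\rho\le1-\sqrt\delta.\tag{3}$$

We first normalize the instance.

- Divide $\mathbf z$ and all $\mathbf x^{(t)}$ by $\rho$, so that the flows have value $H$.
- Replace each arc $e$ by $\min\{c_e,\lceil H\rceil\}$ parallel arcs of capacity one, and spread the flows evenly over them.
- Replace each terminal by a new node, joined from the old one by $\lceil H\rceil$ unit arcs of cost zero, and extend the flows.
- Scale the costs so that $a(\mathbf z)=H$.

Thus $\mathbf x^{(t)}\le\mathbf z\le1$ and $Z=\rho H$. Give node $v$ the weight $w_v=\sum_{e=(u,v)}a_ez_e$. The weights sum to $H$.

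*Step 1 (fair flow).* Give each node $v$ outlets with rewards $0,\delta,2\delta,\dots,q$ per unit. The outlet of reward $0$ has unlimited capacity. For $1\le j\le q^2$, the outlets of reward at least $j\delta$ have total capacity $w_v/(j\delta)$. Send $H$ units from $s$ to the outlets so as to maximize the total reward minus $\delta^2$ times the cost of the flow.

Let $\beta_v$ be the amount absorbed at $v$, and let $L\ge0$ be optimal dual node prices. By complementary slackness, the flow $\mathbf y$ satisfies
$$y_e=1\ \text{ if }\ \Delta L>\delta^2a_e,\qquad y_e=0\ \text{ if }\ \Delta L<\delta^2a_e.\tag{4}$$
Outlets at $v$ with reward above $L(v)$ are full, and those with reward below $L(v)$ are empty. Hence $\beta_v=0$ if $L(v)>q$, and
$$\beta_vL(v)\le w_v\ \text{ for all }v,\qquad w_v\le\beta_v(L(v)+\delta)\ \text{ if }L(v)<q.\tag{5}$$

*Step 2 (sampling).* Put $\ell=q^{12}$. Draw $n=\ell H$ nodes independently from the distribution $\beta/H$. Let $\tilde\beta_v$ be $1/\ell$ times the number of occurrences of $v$.

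*Step 3 (backbone).* Let $\mathcal P$ be the set of flows $0\le\mathbf y\le1$ that satisfy (4), send $H$ units from $s$, and absorb them at nodes with $L\le q$. Find a flow $\mathbf y\in\mathcal P$ whose absorption vector $\gamma\ge0$ maximizes $\sum_v\min\{\gamma_v,\tilde\beta_v\}$. This is a minimum cost flow problem whose bounds and supplies are multiples of $1/\ell$, so we take all $y_e$ to be multiples of $1/\ell$. Buy the set $B$ of arcs with $y_e>0$. From now on, $\mathbf y$ denotes this flow.

*Step 4 (completion).* Let $a^B_e=0$ for $e\in B$, and $a^B_e=a_e$ otherwise. For each terminal $t$, buy an integral flow of value $h$ that has minimum cost under $a^B$. Call this cost $C_t$.

The cuts that determine $C_t$ depend on the sample. We will replace them by cuts that are determined by a small part of the sample. The following standard compression bound [12] then avoids any dependence on the network size.

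*Lemma 3:* Put $m=2q^2H$. Suppose that, before sampling, each set $U$ of at most $m$ nodes is assigned a function $f_U:\mathcal N\to[0,1]$. Let
$$\xi=\max_U\Big|\sum_v(\tilde\beta_v-\beta_v)f_U(v)\Big|,$$
where $U$ ranges over the sets of at most $m$ sampled nodes. Then $\mathbb E\,\xi=O(\delta^4)H$.

*Proof:* Fix at most $m$ of the $n$ draws and condition on their outcomes, which determine $U$. At least $n/2$ independent draws remain. By Hoeffding's inequality, the deviation for this $U$ exceeds $(\tau+m/n)H$ with probability at most $2e^{-n\tau^2}$. There are at most $(en/m)^m$ choices of draws. A union bound and integration over $\tau$ give
$$\mathbb E\,\xi=O\big(\sqrt{(m/n)\log(en/m)}\big)H.$$
Since $m/n=2q^{-10}$, the claim follows. □

*Lemma 4:* The backbone $B$ costs at most $q^{15}H$, and $\mathbb E\|\gamma-\tilde\beta\|_1=O(\delta^4)H$.

*Proof:* By (4),
$$\delta^2a(\mathbf y)\le\sum_ey_e\Delta L=\sum_v\gamma_vL(v)-HL(s)\le qH.$$
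Each arc of $B$ has $y_e\ge1/\ell$, which gives the cost bound.

For the second claim we use standard facts on submodular functions [15]. The net inflow vectors of flows with given lower and upper arc bounds form a base polyhedron. So does any translate, and any nonempty intersection with a box. Hence the absorption vectors of $\mathcal P$ are the bases of a polymatroid. Its rank $R(S)$ is the largest amount that a flow in $\mathcal P$ absorbs in $S$. The rank formula for polymatroids gives
$$\sum_v\min\{\gamma_v,\tilde\beta_v\}=\min_S\big(R(S)+\tilde\beta(\mathcal N\setminus S)\big).$$
Since $R$ is monotone, we may take $S$ to consist of sampled nodes.

By flow integrality, the values of $R$ are multiples of $\delta$ in $[0,H]$. So $S$ has a subset $U$ of size at most $qH$ with $R(U)=R(S)$. The closure $\bar U=\{v:R(U+v)=R(U)\}$ contains $S$ and has the same rank. Apply Lemma 3 to the indicator functions of these closures. As $\beta$ is a base,
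$$\tilde\beta(S)\le\tilde\beta(\bar U)\le\beta(\bar U)+\xi\le R(S)+\xi.$$
Thus $\sum_v\min\{\gamma_v,\tilde\beta_v\}\ge H-\xi$. Both vectors sum to $H$, so $\|\gamma-\tilde\beta\|_1\le2\xi$. □

*Lemma 5:* Under (3), every terminal $t$ satisfies $\mathbb E\,C_t\le(\rho\varphi(\rho)+O(\sqrt\delta))H$.

*Proof:* *(a) The dual solution.* By duality, there are $\lambda\ge0$ and $\pi:\mathcal N\to[0,\lambda]$, with $\pi(s)=0$ and $\pi(t)=\lambda$, such that
$$C_t=h\lambda-K,\qquad K=\sum_e(\Delta\pi-a^B_e)^+.$$
We have $H\lambda=\sum_ex^{(t)}_e\Delta\pi\le K+H$ and $K\le h\lambda$. Therefore $\lambda\le1/(1-\rho)\le\delta^{-1/2}$.

Round $\lambda$ down to a multiple of $\delta$ and truncate $\pi$ at this value. This does not increase $K$. Keeping the same symbols, we have
$$C_t\le h\lambda-K+\delta H,\tag{6}$$
and $\lambda$ belongs to a fixed set of $O(\delta^{-3/2})$ values.

*(b) Rounding the prices.* For $\sigma\in(0,\delta)$, consider the thresholds $\sigma+j\delta$, $0\le j<q^2$. Let $\bar L(v)$ be the least threshold that is at least $L(v)$. If there is none, put $\bar L(v)=\infty$ and call $v$ *heavy*. Heavy nodes have $L\ge q/2$, so by (5) their total $\beta$-weight is at most $2\delta H$.

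An arc along which $\bar L$ increases is called a *step* if $\Delta L>\delta^2a_e$, and *stray* otherwise. For uniformly random $\sigma$, arc $e$ is stray with probability at most $\delta a_e$. Fix $\sigma$, independently of the sample, so that the stray arcs have total $\mathbf z$-value at most $\delta H$. Removing the paths through stray arcs from $\mathbf x^{(t)}$ leaves a flow $\mathbf x'$ of value at least $(1-\delta)H$.

By (4), every step has $y_e=1$, and $L$ does not decrease along any arc of $B$. Hence each threshold is crossed by at most $H$ steps. There are at most $q^2H$ steps in all.

For a node function $\Pi$, define $X(\Pi)=\sum_eX_e(\Pi)$, where
$$X_e(\Pi)=\begin{cases}(\Delta\Pi)^+,&e\text{ is a step},\\ 0,&e\text{ is stray},\\ (\Delta\Pi-a_e)^+,&\text{otherwise}.\end{cases}$$
Fix $r>0$, and put
$$M=\min\{r\bar L,\lambda\},\qquad\Pi=\max\{\pi,M\}.$$
We bound $X(\Pi)$ from above using the backbone, and from below using $\mathbf x'$.

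*(c) The upper bound.* We claim that every arc satisfies
$$X_e(\Pi)+y_e(\Delta\pi-\Delta\Pi)\le(\Delta\pi-a^B_e)^+.\tag{7}$$
Note that $\Delta\Pi$ lies between $\Delta\pi$ and $\Delta M$. If $y_e=0$, then $e$ is stray or $\Delta M\le0$, and (7) follows. If $y_e>0$, then $a^B_e=0$ and $\Delta M\ge0$, and there are three cases.

- If $\Delta\Pi<\Delta\pi$, then $\Delta\Pi\ge0$. The left side is at most $\Delta\Pi+(\Delta\pi-\Delta\Pi)=\Delta\pi$.
- If $\Delta\Pi\ge\Delta\pi$ and $e$ is not a step, then $e$ is stray or $\Delta M=0$. The first term is at most $(\Delta\pi)^+$ and the second is nonpositive.
- If $\Delta\Pi\ge\Delta\pi$ and $e$ is a step, then $y_e=1$. The left side equals $\Delta\pi+(-\Delta\Pi)^+\le(\Delta\pi)^+$.

Sum (7) over all arcs. Using $\Pi-\pi=(M-\pi)^+$ and flow conservation for $\mathbf y$, we get
$$X(\Pi)\le K+\sum_v\gamma_v(M(v)-\pi(v))^+-HM(s).\tag{8}$$

*(d) The lower bound.* Let $M'$ equal $M$, except that $M'(t)=\lambda$. For a node set $U$, consider the problem
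$$\text{minimize }X(\Psi)\quad\text{subject to}\quad\Psi\ge M'\text{ on }\mathcal N,\quad\Psi\le M\text{ on }U\cup\{s\}.\tag{9}$$
The feasible set is closed under pointwise minimum and maximum, and $X$ is submodular with respect to these operations. So if (9) is feasible, it has a pointwise least minimizer $\Psi_U$. Truncation at $\lambda$ shows that $\Psi_U\le\lambda$. The set $Q_U=\{v:\Psi_U(v)>M(v)\}$ therefore contains no heavy node. If (9) is infeasible, put $Q_U=\emptyset$.

Let $U^*$ be the set of sampled nodes with $\pi\le M$. Then $\Pi$ is feasible in (9) for $U^*$. By minimum cost flow duality and integrality, the optimum for $U^*$ is the largest total profit of arc-disjoint paths that start in $U^*\cup\{s\}$ and avoid stray arcs. Here a path from $u$ to $v$ earns $M'(v)-M(u)$ and pays $a_e$ on each arc that is not a step.

A path with positive profit contains a step or an arc entering $t$. So at most $q^2H+\lceil H\rceil\le m$ paths are needed. Let $U\subseteq U^*$ be the set of their starting nodes other than $s$. The optimum of (9) is the same for $U$ as for $U^*$, and therefore $\Psi_U\le\Psi_{U^*}$. It follows that $X(\Psi_U)\le X(\Pi)$, and that every sampled node in $Q_U$ has $\pi>M$.

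Consider an arc that is neither a step nor stray. If its head is outside $Q_U$, then $\Delta\Psi_U\le\Delta M\le0$. Hence
$$(1-\delta)H(\lambda-M(s))\le\sum_ex'_e\Delta\Psi_U\le X(\Pi)+\sum_{v\in Q_U}w_v.\tag{10}$$

For fixed $\lambda$ and $r$, the map $U\mapsto Q_U$ does not depend on the sample. Apply Lemma 3 to the functions that equal $\delta\bar L$ on $Q_U$ and $0$ elsewhere, and call the deviation $\xi_{\lambda,r}$. With (5), this gives
$$\sum_{v\in Q_U}w_v\le\sum_{v:\,\pi(v)>M(v)}\tilde\beta_v\bar L(v)+\delta H+\xi_{\lambda,r}/\delta.\tag{11}$$

*(e) Averaging.* Combine (8), (10) and (11). The terms $HM(s)$ cancel, and we obtain
$$H\lambda-K\le\sum_{v\text{ not heavy}}\tilde\beta_v\Big((M(v)-\pi(v))^++\bar L(v)\,\mathbf 1[\pi(v)>M(v)]\Big)+E_r,\tag{12}$$
where
$$E_r=\lambda\|\gamma-\tilde\beta\|_1+\lambda\sum_{v\text{ heavy}}\tilde\beta_v+\delta(\lambda+1)H+\xi_{\lambda,r}/\delta.$$

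Average (12) over $r$ with density $e^{-r}$. For a node that is not heavy, the expression in parentheses averages to
$$\bar L\big(e^{-\pi/\bar L}-e^{-\lambda/\bar L}\big)+\bar L\big(1-e^{-\pi/\bar L}\big)=\bar L\big(1-e^{-\lambda/\bar L}\big).$$
This no longer involves $\pi$. The maximum of $1-e^{-x}-(1-\rho)x$ over $x\ge0$ is $\rho\varphi(\rho)$, so the average is at most $\rho\varphi(\rho)\bar L+(1-\rho)\lambda$.

Since $\sum_v\tilde\beta_v=H$ and $h=\rho H$, inequality (6) now gives
$$C_t\le\rho\varphi(\rho)\sum_{v\text{ not heavy}}\tilde\beta_v\bar L(v)+\delta H+\int_0^\infty E_re^{-r}\,dr.$$
Take expectations over the sample. By (5), the sum has expectation at most $(1+\delta)H$. The first three terms of $E_r$ contribute $O(\sqrt\delta)H$, by Lemma 4, part (b) and $\lambda\le\delta^{-1/2}$. We bound the last term by summing over all possible values of $\lambda$. By Lemma 3, it contributes $O(\delta^{-3/2}\delta^4\delta^{-1})H$. □

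*Theorem 2:* Let $0<\epsilon\le1/2$. For every instance and every $\rho\in(0,1]$ for which the LP of Section II-B is feasible, a randomized algorithm always returns a feasible solution of (2), with expected cost at most
$$\big((\varphi(\rho)+\epsilon)k+\epsilon^{-O(1)}\big)Z.$$
It runs in time polynomial in the input size, $h$ and $1/\epsilon$.

*Proof:* If $\rho\le\epsilon/256$, Theorem 1 gives cost $(\epsilon k+O(1/\epsilon))Z$. Otherwise, let $q$ be an integer of order $\epsilon^{-4}$, with a sufficiently large constant factor.

By (1), $\varphi$ is increasing and convex, and
$$1-\varphi(1-x)=\frac{x\ln(1/x)}{1-x}\le\sqrt x .$$
So increasing $\rho$ by $x$ increases $\varphi$ by at most $\sqrt x$.

Round $H=h/\rho$ down to a multiple of $\delta$, keeping the same fractional solution of rate $h$ and cost $Z$. This increases $\rho$ by at most $\delta$. If now $\rho>1-\sqrt\delta$, then $\varphi(\rho)\ge1-\delta^{1/4}$, and serving the terminals separately suffices.

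In the remaining case (3) holds. Since $H=Z/\rho$ after normalization, Lemmas 4 and 5 bound the expected cost by
$$\Big(\frac{q^{15}}{\rho}+\Big(\varphi(\rho)+\frac{O(\sqrt\delta)}{\rho}\Big)k\Big)Z.$$
This is the required bound because $\rho>\epsilon/256$. The same inequality gives $H\le256h/\epsilon$, so all steps take polynomial time. □

Taking $\epsilon$ to be a small negative power of $k$ gives the factor $\varphi(\rho)k+O(k^{1-\eta})$ for an absolute constant $\eta>0$.

## IV. Lower Bounds

We now show that $\varphi(\rho)$ cannot be lowered. This remains true if the time unit is lengthened by any factor fixed in advance.

*Theorem 3:* Let $k\ge1$ and $n_0\ge1$ be integers, $0<\rho\le1$ and $\epsilon>0$. There is an instance with $k$ terminals and $0<Z<\infty$ with the following property. For each integer $1\le n\le n_0$, every integral subgraph of rate $nh$ within the capacities $n\mathbf c$ costs at least $(\varphi(\rho)-\epsilon)k\cdot nZ$.

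*Proof:* Since $\varphi$ is continuous and $Z$ is nonincreasing in $\rho$, we may assume that $\rho$ is rational. Fix a rational $p\in(0,1)$ and an integer $J\ge1$.

Consider the grid graph on $\{0,\dots,J\}^k$, whose points we call *cells*. Let $\mu$ be the distribution on cells with independent coordinates and $\Pr[u_t\ge j]=(1-p)^j$ for $0\le j\le J$. Choose an integer $H$ such that $h=\rho H$ and all $H\mu(u)$ are integers.

Take a finite covering graph of the grid with girth greater than $n_0khJ$. In such a graph, each cell has the same number of copies, and each grid edge becomes a perfect matching between copies. Covers of arbitrarily large girth exist because free groups are residually finite. The network is as follows.

- Each copy of a cell becomes an entry node and an exit node, joined by an arc of cost $1$.
- Each edge of the cover over the cells $u$ and $u-\mathbf e_t$ becomes an arc *of direction* $t$. It runs from the exit of the copy of $u$ to the entry of the copy of $u-\mathbf e_t$.
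- Each cell $u$ has a hub. There is an arc of capacity $H\mu(u)$ from $s$ to the hub, and an arc from the hub to the entry of each copy of $u$.
- The exit of each copy of a cell with $u_t=0$ has an arc to terminal $t$.

All unspecified costs are $0$, and all unspecified capacities are $H$.

For the fractional solution, terminal $t$ sends $h\mu(u)$ units through the hub of each cell $u$. It spreads them evenly over the copies and then follows direction $t$. This uses at most a fraction $\rho$ of each arc. The total flow through the copies of $u$ is $h\mu(u)/p$ if $u_t<J$, and $h\mu(u)$ if $u_t=J$. It is spread evenly over these copies for every terminal. Taking the maximum over the terminals gives $Z\le h/p$. Also $Z>0$, since every path to a terminal uses an arc of cost $1$.

Now consider an integral subgraph of rate $nh$. At most $nH(1-(1-p)^j)$ units of the flow to $t$ come from hubs with $u_t<j$. A unit from the hub of $u$ traverses at least $u_t$ arcs of direction $t$. So the flow to $t$, summed over the arcs of direction $t$, is at least $nH\Gamma$, where
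$$\Gamma=\sum_{j=1}^J\big(\rho-1+(1-p)^j\big)^+.$$

We claim that the subgraph costs at least $knH\Gamma$. Since $H\Gamma\le hJ$, we may assume that its cost is at most $n_0khJ$. Let $\zeta_v$ be the rate bought at copy $v$. By integrality, at most $n_0khJ$ copies have $\zeta_v>0$, so they induce a forest in the cover.

An arc between copies $v$ and $v'$ has only one direction $t$, and it carries at most $\min\{\zeta_v,\zeta_{v'}\}$ units of the flow to $t$. Root the forest and charge each edge to its child. This gives $knH\Gamma\le\sum_v\zeta_v$, which proves the claim.

The ratio of the cost to $nZ$ is therefore at least $kp\Gamma/\rho$. Letting $J\to\infty$ and then $p\to0$, we have
$$p\Gamma\to\int_0^\infty(\rho-1+e^{-x})^+dx=\rho\varphi(\rho),$$
and the theorem follows. □

Zosin and Khuller [9] constructed directed Steiner tree instances on which the flow relaxation has integrality gap $\Omega(\sqrt k)$. With $h=1$ and all capacities $\lceil1/\rho\rceil$, these are instances of (2) with $C_{opt}=\Omega(\sqrt k)Z$. Since $\varphi(\rho)\ge\rho/2$, Theorems 1–3 yield the following.

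*Corollary 1:* The supremum of $C_{opt}/Z$ over instances with $k$ terminals and $0<Z<\infty$ is $\Theta(\rho k+\sqrt k)$, uniformly in $\rho$ and $k$. For each fixed $\rho$, it is $(\varphi(\rho)+o(1))k$ as $k\to\infty$.

## V. Conclusion

The factor $k$ of Cui and Ho is the value at $\rho=1$ of a tradeoff between link utilization and the cost of integrality. For linear costs and arbitrary rates, we determined this tradeoff up to a constant factor for all $k$, and with its exact leading coefficient for large $k$. For example, doubling the capacities of any feasible instance lets us find an integral subgraph of expected cost at most $(1-\ln2+o(1))k$ times the original optimum.

We leave two questions open. One is whether these factors are also computationally optimal when the benchmark is an integral solution of utilization $\rho$. The other is whether our algorithms, which are centralized, have efficient decentralized versions.
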